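\documentclass[10pt,twocolumn,letter]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mDc}{\overline{\mathbf{D}}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\tx}{\widetilde{\boldsymbol{x}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\hspace{\fill}\rule{1.5ex}{1.5ex}\smallskip}

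\begin{document}

\title{A Telescoping Proof of Mean-Square Stability\\ for LMS Estimation of Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the stability theorem of Di Lorenzo, Barbarossa, Banelli, and Sardellitti for least mean squares (LMS) estimation of band-limited graph signals. The proof sums the energy that the noise-free algorithm loses at each step. This one telescoping sum yields all three conclusions of the theorem, over the whole range of step-sizes $\mu$: convergence in the mean, existence of a steady-state mean-square error, and an $O(\mu)$ bound on that error. No Kronecker product, Lyapunov equation, diagonalization, or contraction factor is used. The resulting bound is explicit, is attained in some cases, and does not degrade when the sampling set is ill-conditioned. Finally, we show that the same sum controls the error when the sampling set changes over time.
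\end{abstract}

\section{Introduction}

Data collected by sensor, communication, or biological networks are naturally indexed by the vertices of a graph. Graph signal processing (GSP) studies such data through a Fourier basis adapted to the topology \cite{shuman}. One of its central results is that a band-limited signal is determined by its values on a suitably placed subset of vertices \cite{pesenson}, \cite{tsitsvero}.

Di Lorenzo, Barbarossa, Banelli, and Sardellitti \cite{source} connected this sampling theory with adaptive filtering, by introducing an LMS algorithm that learns a band-limited signal from a stream of noisy samples. Their main result \cite[Theorem~3]{source} states that, if the sampling set allows reconstruction and the step-size $\mu$ is below an explicit threshold, then the estimate converges in the mean, and its mean-square error converges to a limit that is $O(\mu)$. Distributed \cite{distributed}, randomly sampled \cite{random}, normalized \cite{spelta}, and robust \cite{zhang} variants followed.

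Two approaches to such results are in common use. The first, taken in \cite{source}, vectorizes a weighted variance relation \cite{energy} and studies the powers of a Kronecker product. The second follows the classical modal analysis of LMS \cite{widrow}: it propagates the error covariance and diagonalizes the resulting Lyapunov equation, see, e.g., \cite[Sec.~IV-A]{zhang} for a recent instance on graphs. The second gives the simplest earlier proof of the full theorem that we know of. Both approaches first locate the spectrum of the iteration matrix, to prove that a limit exists, and then make a further computation to bound that limit.

\noindent\textbf{Contribution:} We replace both stages by one scalar inequality. Run the algorithm without noise, and add up the energies of its sampled errors. The sum telescopes, and it is $O(1/\mu)$. Its terms tend to zero, so the initial condition is forgotten. It converges, so the mean-square error has a limit. Its size shows that this limit is $O(\mu)$.

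The ingredients are classical. The one-step inequality is the noise-free case of the estimates used in the worst-case analysis of LMS \cite{hassibi}, \cite{cesa}. Expressing a noise variance as the output energy of an adjoint recursion is the Gramian duality of linear system theory \cite{kailath}, and our identity (\ref{variance}) is the rank-one case of the variance relation in \cite{source}, \cite{energy}. Covariance bounds of the same form as ours are known for stochastic gradient descent \cite{bach}, \cite{jain}. The closest work is \cite{jain}, which treats random regressors. It uses the one-step inequality for the bias and monotonicity for the existence of the limit, and it bounds the limit in a separate lemma, by inverting an operator on matrices. What we add is the observation that, for the algorithm of \cite{source}, the one-step inequality does all of these jobs.

Sec.~II fixes the notation. Sec.~III states and proves the theorem, and compares the proof with earlier ones. Sec.~IV, which is not needed for the main result, treats time-varying sampling. Sec.~V concludes.

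\section{Graph Signal Processing Tools}

Take an undirected graph with vertex set $\cV=\{1,\ldots,N\}$, and let $\bu_1,\ldots,\bu_N$ be its Fourier basis, i.e., an orthonormal basis of $\mathbb{C}^N$ made of eigenvectors of the Laplacian. For a nonempty frequency set $\cF$, let $\mU_{\cF}$ be the matrix with columns $\bu_i$, $i\in\cF$. Its column space is denoted by $\cB_{\cF}$, and the signals in $\cB_{\cF}$ are called \emph{band-limited}. The symbol $\|\cdot\|$ stands for the Euclidean norm and for the induced matrix norm, and $\|\bx\|^2_{\boldsymbol{\Phi}}=\bx^H\boldsymbol{\Phi}\bx$.

\noindent\textbf{Localization Operators:} For a sampling set $\cS\subseteq\cV$ with indicator vector $\mathbf{1}_{\cS}$, we use the orthogonal projectors
\[
\mB=\mU_{\cF}\mU_{\cF}^H,\qquad \mD={\rm diag}\{\mathbf{1}_{\cS}\},\qquad \mDc=\mI-\mD .
\]
The step-size threshold of \cite{source} involves the number
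\begin{equation}\label{delta}
\delta=\lambda_{\max}\big(\mU_{\cF}^H\mD\mU_{\cF}\big)=\|\mU_{\cF}^H\mD\|^2=\|\mB\mD\|^2\le 1,
\end{equation}
where we used $\|\mathbf{X}\|^2=\lambda_{\max}(\mathbf{X}\mathbf{X}^H)$. Since $\mD^2=\mD$, we have $\|\mB\mD\bz\|^2\le\delta\|\mD\bz\|^2$ for every $\bz$.

\section{LMS Estimation of Graph Signals}

An unknown signal $\bx_0\in\cB_{\cF}$ is observed through
\begin{equation}\label{model}
\by[n]=\mD(\bx_0+\bv[n]),\qquad n\ge0,
\end{equation}
where the noise $\bv[n]$ has zero mean and an arbitrary covariance matrix $\mC_v$. The algorithm of \cite{source} starts from a possibly random $\bx[0]\in\cB_{\cF}$ and computes
\begin{equation}\label{LMS}
\bx[n+1]=\bx[n]+\mu\,\mB\mD(\by[n]-\bx[n]).
\end{equation}
The error $\tx[n]=\bx[n]-\bx_0$ thus stays in $\cB_{\cF}$, and obeys
\begin{equation}\label{error}
\tx[n+1]=(\mI-\mu\,\mB\mD\mB)\,\tx[n]+\mu\,\mB\mD\bv[n].
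\end{equation}

As part of the model, each new noise sample is uncorrelated with the current error:
\begin{equation}\label{uncorr}
\Ex\{\bv[n]\,\tx[n]^H\}=\mathbf{0}.
\end{equation}
This holds whenever the noise is uncorrelated over time and with $\bx[0]$. It is used tacitly in \cite{source}, where the variance relation has no cross term, and it cannot simply be dropped. Indeed, if $\mB=\mD=\mI$ and $\bv[n]=\bv[0]$ for all $n$, the mean-square error tends to ${\rm Tr}(\mC_v)$ for every $\mu\in(0,2)$.

\subsection{Reconstruction Properties}

The condition imposed on the sampling set in \cite{tsitsvero}, \cite{source} is
\begin{equation}\label{sampling}
\|\mDc\mB\|<1 .
\end{equation}
Every $\bz\in\cB_{\cF}$ satisfies $\bz=\mD\bz+\mDc\mB\bz$, so that
\begin{equation}\label{recover}
\big(1-\|\mDc\mB\|\big)\,\|\bz\|\le\|\mD\bz\| .
\end{equation}
Under (\ref{sampling}), a band-limited signal is therefore determined by its samples. Conversely, if (\ref{sampling}) fails, some unit vector $\bw$ has $1=\|\mDc\mB\bw\|\le\|\mB\bw\|\le1$, and then $\mB\bw$ is a nonzero band-limited signal that vanishes on $\cS$. This is the reconstruction criterion of \cite[Theorem~2]{source}. Only (\ref{recover}) is used below.

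\subsection{Mean-Square Analysis}

The next statement is \cite[Theorem~3]{source}, with an explicit constant for the mean square deviation (MSD). In \cite{source} it is written in terms of $\widehat{\bs}[n]=\mU_{\cF}^H\tx[n]$, which has the same norm as $\tx[n]$.
\smallskip

\begin{theorem}\label{main}\itshape
Let (\ref{model}), (\ref{uncorr}), and (\ref{sampling}) hold, let $\Ex\|\bx[0]\|^2<\infty$, and let $0<\mu<2/\delta$. Then $\Ex\,\tx[n]\to\mathbf{0}$, the mean-square error converges, and
\begin{equation}\label{bound}
{\rm MSD}=\lim_{n\to\infty}\Ex\|\tx[n]\|^2\le\frac{\mu\,|\cF|\,\|\mC_v\|}{2-\mu\delta}.
\end{equation}
In particular, ${\rm MSD}\le\mu|\cF|\,\|\mC_v\|=O(\mu)$ for $\mu\le1$.
\end{theorem}
\smallskip

\begin{pf}
Fix $\bz_0\in\cB_{\cF}$, and let $\bz_{k+1}=\bz_k-\mu\mB\mD\bz_k$. Each $\bz_k$ is band-limited, so $\bz_k^H\mB\mD\bz_k=\|\mD\bz_k\|^2$, and
\begin{align}
\|\bz_k\|^2-\|\bz_{k+1}\|^2&=2\mu\|\mD\bz_k\|^2-\mu^2\|\mB\mD\bz_k\|^2\nonumber\\
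&\ge\mu(2-\mu\delta)\,\|\mD\bz_k\|^2. \label{step}
\end{align}
Summing over $k$ gives
\begin{equation}\label{sum}
\sum_{k=0}^{\infty}\|\mD\bz_k\|^2\le\frac{\|\bz_0\|^2}{\mu(2-\mu\delta)}.
\end{equation}
Hence $\mD\bz_k\to\mathbf{0}$, and so $\bz_k\to\mathbf{0}$ by (\ref{recover}).

Next, multiply (\ref{error}) by $\bz_k^H$:
\begin{equation}\label{dual}
\bz_k^H\tx[n+1]=\bz_{k+1}^H\tx[n]+\mu\,(\mD\bz_k)^H\bv[n].
\end{equation}
The last term has zero mean and, by (\ref{uncorr}), is uncorrelated with the one before it. Applying (\ref{dual}) $n$ times, we thus get $\Ex\{\bz_0^H\tx[n]\}=\bz_n^H\,\Ex\,\tx[0]\to0$ and
\begin{equation}\label{variance}
\Ex|\bz_0^H\tx[n]|^2=\Ex|\bz_n^H\tx[0]|^2+\mu^2\sum_{k=0}^{n-1}\|\mD\bz_k\|^2_{\mC_v}.
\end{equation}
The first term on the right is at most $\|\bz_n\|^2\,\Ex\|\tx[0]\|^2\to0$. By (\ref{sum}), the second increases to a limit that is at most $\mu\|\mC_v\|\,\|\bz_0\|^2/(2-\mu\delta)$. Letting $\bz_0$ run over the orthonormal basis $\{\bu_i\}_{i\in\cF}$ of $\cB_{\cF}$, and adding, completes the proof.
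\end{pf}

\subsection{Steady-State Performance}

The other steady-state quantities studied in \cite{source} can be read off the same proof, which shows that, for every $\bz_0\in\cB_{\cF}$,
\begin{equation}\label{limit}
J(\bz_0):=\lim_{n\to\infty}\Ex|\bz_0^H\tx[n]|^2=\mu^2\sum_{k=0}^{\infty}\|\mD\bz_k\|^2_{\mC_v}.
\end{equation}

\noindent\textbf{Weighted errors:} Any nonnegative-definite weight can be written as a finite sum $\boldsymbol{\Phi}=\sum_j\boldsymbol{\phi}_j\boldsymbol{\phi}_j^H$. Therefore $\Ex\|\widehat{\bs}[n]\|^2_{\boldsymbol{\Phi}}$ converges, and its limit is $\sum_jJ(\mU_{\cF}\boldsymbol{\phi}_j)$. The deviation at vertex $i$ is $J(\mB\boldsymbol{e}_i)$, where $\boldsymbol{e}_i$ is the $i$-th column of $\mI$.

\noindent\textbf{Closed form:} Let $\mH=\mU_{\cF}^H\mD\mU_{\cF}$ and $\mG=\mU_{\cF}^H\mD\mC_v\mD\mU_{\cF}$. Then $\bz_k=\mU_{\cF}(\mI-\mu\mH)^k\mU_{\cF}^H\bz_0$, so we have proved that $(\mI-\mu\mH)^k\to\mathbf{0}$. Adding (\ref{limit}) over the basis gives
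\begin{align*}
{\rm MSD}&=\mu^2\sum_{k=0}^{\infty}{\rm Tr}\big[\mG(\mI-\mu\mH)^{2k}\big]\\
&=\mu\,{\rm Tr}\big[\mG\,(2\mH-\mu\mH^2)^{-1}\big].
\end{align*}

\noindent\textbf{Sharpness:} The first line of (\ref{step}) is at most $2\mu\|\mD\bz_k\|^2$, and its sum over $k$ is $\|\bz_0\|^2$. Together with (\ref{limit}), this yields
\[
{\rm MSD}\ge\frac{\mu}{2}\,|\cF|\,\lambda_{\min}(\mC_v).
\]
The order $\mu$ is thus exact when $\mC_v$ is nonsingular. For $\mC_v=\sigma^2\mI$, both bounds have the leading term $\mu|\cF|\sigma^2/2$, in agreement with \cite{random}, \cite{zhang}. If also $\mD=\mI$, then $\bz_k=(1-\mu)^k\bz_0$, and (\ref{bound}) is an equality.

\subsection{Comparison with Earlier Proofs}

\noindent\textbf{Vectorization:} The proof in \cite{source} passes to the frequency domain and vectorizes a recursion for weighting matrices. It then shows that $\mathbf{Q}=(\mI-\mu\mH)\otimes(\mI-\mu\mH)$ is stable, and sums its powers. A second argument bounds $\|\mathbf{Q}\|$ through $\delta$ and $\nu=\lambda_{\min}(\mH)$, and ends with ${\rm MSD}\le\mu\sqrt{|\cF|}\,\|{\rm vec}(\mG)\|/\nu$ for $\mu<\nu/\delta^2$. None of these steps occurs in the proof of Theorem~\ref{main}. Moreover, (\ref{bound}) holds for all $\mu<2/\delta$ and does not involve $\nu$.

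\noindent\textbf{Diagonalization:} The modal proof is much shorter than that of \cite{source}. It still has to (i) derive the covariance recursion; (ii) apply the spectral theorem to $\mH$; (iii) check that $|1-\mu\lambda_i(\mH)|<1$ for each $i$; (iv) solve the recursion in the eigenbasis; and (v) estimate the resulting fractions. In our proof, the scalar identity (\ref{variance}) corresponds to (i), and the sum (\ref{sum}), with (\ref{recover}), replaces (ii)--(v). The limit is never computed, and an eigenvalue appears only in (\ref{delta}), to restate the hypothesis as a norm bound.

\noindent\textbf{Contraction:} A standard shortcut for stochastic gradient methods, see, e.g., \cite{merad}, here takes the form
\[
\Ex\|\tx[n+1]\|^2\le\|\mI-\mu\mH\|^2\,\Ex\|\tx[n]\|^2+\mu^2\,{\rm Tr}(\mG).
\]
It again requires both extreme eigenvalues, and it loses a factor $1/\nu$. It also bounds only the upper limit of the mean-square error, so it does not give the convergence asserted in Theorem~\ref{main}.

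\section{LMS Estimation with Time-Varying\\ Graph Sampling}

Let now $\mD$ in (\ref{model}) and (\ref{LMS}) be replaced by the projector $\mD[n]$ onto a set $\cS[n]$, which may be random. The matrices $\mB\mD[n]\mB$ need not have a common eigenbasis, and no single step need be a strict contraction. Inequality (\ref{step}) uses neither property, and it remains true for each $\mD[n]$ with $\delta$ replaced by $1$. The only new point is the decay of the noise-free error, for which we use the classical argument for products of paracontractions \cite{elsner}.
\smallskip

\begin{theorem}\label{varying}\itshape
Let the noise be uncorrelated over time, and independent of the pair $(\bx[0],\{\cS[n]\}_{n\ge0})$. Let $\Ex\|\bx[0]\|^2<\infty$ and $0<\mu<2$. Suppose that the set of vertices sampled infinitely often satisfies (\ref{sampling}) almost surely. Then $\Ex\,\tx[n]\to\mathbf{0}$ and
\[
\limsup_{n\to\infty}\,\Ex\|\tx[n]\|^2\le\frac{\mu\,|\cF|\,\|\mC_v\|}{2-\mu}.
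\]
\end{theorem}
\smallskip

\begin{pf}
Condition on $\bx[0]$ and on the sampling sets. Write $\tx[n]=\ba[n]+\bb[n]$, where $\ba[0]=\tx[0]$ and $\ba[n+1]=\ba[n]-\mu\mB\mD[n]\ba[n]$. Then $\bb[n]$ obeys the error recursion with $\bb[0]=\mathbf{0}$, and it has zero mean.

Fix $n$ and $\bz_0\in\cB_{\cF}$. For $0\le k<n$, put $\mD_k=\mD[n-1-k]$ and $\bz_{k+1}=\bz_k-\mu\mB\mD_k\bz_k$. As in (\ref{dual}),
\[
\bz_0^H\bb[n]=\mu\sum_{k=0}^{n-1}(\mD_k\bz_k)^H\bv[n-1-k].
\]
The terms are uncorrelated, so summing (\ref{step}) gives
\[
\Ex|\bz_0^H\bb[n]|^2=\mu^2\sum_{k=0}^{n-1}\|\mD_k\bz_k\|^2_{\mC_v}\le\frac{\mu\|\mC_v\|\,\|\bz_0\|^2}{2-\mu}.
\]
Thus $\tx[n]$ has conditional mean $\ba[n]$, and conditional mean square at most $\|\ba[n]\|^2+\mu|\cF|\,\|\mC_v\|/(2-\mu)$.

By (\ref{step}) again, $\|\ba[n]\|$ is nonincreasing and $\mD[n]\ba[n]\to\mathbf{0}$. Let $\bw\in\cB_{\cF}$ be an accumulation point of $\ba[n]$. Suppose that $\bw\ne\mathbf{0}$, and let $2\varepsilon$ be the smallest modulus of its nonzero entries. Choose $n$ such that $\|\ba[n]-\bw\|<\varepsilon$, and $\|\mD[l]\ba[l]\|<\varepsilon$ for all $l\ge n$. By (\ref{recover}), $\bw$ is nonzero at some vertex that is sampled infinitely often, so there is a first $m\ge n$ with $\mD[m]\bw\neq\mathbf{0}$. From time $n$ to time $m$, the difference $\ba[l]-\bw$ follows the noise-free recursion, hence $\|\ba[m]-\bw\|<\varepsilon$. This leads to the contradiction
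\[
2\varepsilon\le\|\mD[m]\bw\|\le\|\mD[m]\ba[m]\|+\|\ba[m]-\bw\|<2\varepsilon .
\]
Therefore $\bw=\mathbf{0}$, and $\ba[n]\to\mathbf{0}$. Since $\|\ba[n]\|\le\|\tx[0]\|$, dominated convergence removes the conditioning.
\end{pf}

Theorem~\ref{varying} covers the scheme of \cite{random}, in which vertex $i$ is sampled independently at each time with probability $p_i$. The vertices sampled infinitely often are then almost surely those with $p_i>0$. If they satisfy (\ref{sampling}), the bound holds for every $\mu\in(0,2)$, without a small step-size approximation.

\section{Conclusions}

We have derived the mean-square stability theorem of \cite{source}, for every admissible step-size and every noise covariance, from a single telescoping sum. The proof also separates the roles of the two hypotheses. The step-size condition alone bounds the accumulated noise, whereas the sampling condition serves only to erase the initial error. This explains why the steady-state bound is insensitive to the conditioning of the sampling set, and why it persists when that set varies over time.

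\end{document}
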